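# Estimation of Time-Varying Regression Coefficients by Lipschitz Least Squares: The Worst-Case Uniform Rate Depends on the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lipschitz-constrained least squares estimator of Bertsimas, Gamarnik, and Tsitsiklis for linear regression with time-varying coefficients. The observations are independent and equally spaced, the regressors are bounded, and the noise is sub-Gaussian. The second moment matrix of the regressors may vary arbitrarily with time, provided that its eigenvalues stay in an interval whose endpoints have ratio $\kappa$. Let
$$\gamma_\kappa=\frac{2(\kappa+1)}{9(\kappa+1)-6\sqrt\kappa}.$$
For any fixed number of regressors, if the true coefficients satisfy the constraint, then the uniform error is $O(n^{-\gamma})$ with high probability for every $\gamma<\gamma_\kappa$. For $\kappa>1$ and every $\gamma>\gamma_\kappa$, we construct a sequence of models, with a sufficiently large but fixed number of regressors, in which the error exceeds $n^{-\gamma}$ with probability tending to one. The exponent $\gamma_\kappa$ decreases from the classical value $1/3$ to $2/9$, and two regressors suffice to approach $2/9$ as $\kappa\to\infty$. We also give matching exponents when the Lipschitz constant is overestimated by a polynomially small amount. Overestimating it by a fixed factor restores the rate $(\log n/n)^{1/3}$.

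**Keywords:** varying coefficient models, constrained least squares, uniform convergence, lower bounds

## 1. Introduction

Linear regression with time-varying coefficients is a model of the form
$$Y_i=b(t_i)^\top Z_i+\psi_i,\qquad i=1,\dots,n,\tag{1}$$
where $Z_i\in\mathbb R^d$ and $Y_i$ are observed at time $t_i$, and $\psi_i$ is noise. Bertsimas, Gamarnik, and Tsitsiklis (1999, Section 7) proposed to estimate $b$ by least squares, subject to a bound $K$ on its Lipschitz constant. They observed that the entropy of this model grows only linearly with $d$.

Their main theorem, which concerns a single regression function, establishes uniform convergence whenever $K$ is at least the true constant $K_0$. The proof first bounds the $L_2$ error. It then uses the fact (their Lemma 1) that a Lipschitz function with a small $L_2$ norm is uniformly small. In model (1), standard entropy methods give an $L_2$ error of order $n^{-1/3}$ (van de Geer, 2000), and the second step turns this into a uniform error of order $n^{-2/9}$. By comparison, the minimax uniform rate for one Lipschitz function of time, under Gaussian noise, is $(\log n/n)^{1/3}$ (Stone, 1982).

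For a single regression function, the second step is now known to be wasteful. Schmidt-Hieber and Zamolodtchikov (2024) proved that least squares attains the minimax uniform rate for a scalar input when $K$ exceeds $K_0$ by a fixed amount. Peng (2026) extended this to two-dimensional inputs and proved suboptimality in higher dimensions. Wang (2026) determined the worst-case $L_2$ risk in every dimension. The lower bounds in these works concern multidimensional inputs, for which the entropy integral diverges. They suggest no difficulty in model (1), whose unknown functions depend on time alone.

In this paper, we show that the loss in the second step is real for model (1), and we measure it. We assume independent observations at equally spaced times, bounded regressors, and sub-Gaussian noise. The eigenvalues of the matrices $E[Z_iZ_i^\top]$ lie in a common interval whose endpoints have ratio $\kappa$. No regularity in time is required of these matrices. Let $\Delta=1-K_0/K$ be the relative slack, and let
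$$s_\kappa=\frac{2\sqrt\kappa}{1+\kappa},\qquad a_\kappa=\frac{1-s_\kappa}{3-s_\kappa},\qquad \epsilon_n=\Big(\frac{\log n}{n}\Big)^{1/3}.$$
Then $\gamma_\kappa=(1-a_\kappa)/3$. Our contributions are the following.

1. In Section 4, we bound the uniform error by $C\epsilon_n(\Delta+\epsilon_n)^{-a}$ with high probability, for every fixed $d$ and every $a>a_\kappa$.
2. In Section 6, we show that this exponent cannot be improved uniformly in $d$. Let $\kappa>1$, $0<a<a_\kappa$, and $\Delta\le n^{-\nu}$ with $0<\nu\le1/3$. For a sufficiently large fixed $d$, we construct models, depending on $n$, in which the error at the most recent time is at least $n^{-1/3+a\nu}$ with probability tending to one. Thus for $K=K_0$, the exact worst-case exponent over all fixed $d$ is $\gamma_\kappa$. For instance, $\gamma_4=10/33$ and $\gamma_9=5/18$.
3. With $d=2$, the same lower bound holds for any $0<a<1/3$ once $\kappa$ is large enough. Hence $2/9$ is the best exponent valid for all condition numbers as soon as there are two regressors.

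The method borrows from the theory of elliptic equations. The upper bound is a perturbation argument in a weighted norm, in the manner of Meyers (1963) and Koshelev (1995). The lower bound uses a self-similar singular solution, as does De Giorgi's (1968) counterexample for elliptic systems. To produce this solution from data, we hide a small triangular wave in one coefficient and let its bias pass to the others through correlated regressors. Triangular waves appear in the lower bounds of Peng (2026) and Wang (2026), and the transfer of bias is familiar from partially linear models (Rice, 1986).

## 2. A time-varying regression model

Let $t_i=i/n$. We write $|\cdot|$ for the Euclidean norm of a vector, the operator norm of a matrix, and the length of an interval. By rescaling the data, we may take $K=1$ and center the interval of eigenvalues at $1$. Put $\rho=(\kappa-1)/(\kappa+1)$, so that $s_\kappa=\sqrt{1-\rho^2}$. We assume the following, for a constant $B$ and some $\Delta\in[0,1]$.

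- **(A1)** The pairs $(Z_i,\psi_i)$ are independent, $|Z_i|\le B$, $E[\psi_i\mid Z_i]=0$, and $E[\exp(\psi_i^2/B^2)]\le2$.
- **(A2)** The eigenvalues of $\Sigma_i=E[Z_iZ_i^\top]$ lie in $[1-\rho,1+\rho]$.
- **(A3)** Each coordinate of $b$ is Lipschitz continuous with constant $1-\Delta$.

*Regression algorithm* (Bertsimas, Gamarnik, and Tsitsiklis, 1999)
$$\begin{aligned}&\text{minimize}&&\sum_{i=1}^n\big(Y_i-\hat b(t_i)^\top Z_i\big)^2\\&\text{subject to}&&|\hat b_j(t_{i+1})-\hat b_j(t_i)|\le1/n,\qquad i<n,\quad j\le d.\end{aligned}\tag{2}$$

*Remarks.*

1. The solution need not be unique. Our bounds hold simultaneously for all optimal solutions.
2. We measure the error $e=\hat b-b$ by $\|e\|_\infty=\max_{i,j}|e_j(t_i)|$. Linear interpolation between the sample times changes this by $O(1/n)$.

We call $(t_{i-1},t_i]$ a *cell*, and a union of consecutive cells a *grid interval*. A sequence of length $n$ is identified with the step function that takes its $i$th value on the $i$th cell. In particular, $Z$, $\psi$, $\Sigma$, $b$, and $\hat b$ are treated as step functions. For a positive weight $w$, we put $\|g\|_w^2=\int w|g|^2$, and we write $\|g\|_2$ when $w=1$.

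Throughout, $n$ is sufficiently large and $\epsilon=\epsilon_n$. The constants $c,C>0$, and those implicit in $\asymp$, may depend on $d$, $\kappa$, $B$, and the chosen exponents. They do not depend on $n$ or $\Delta$.

## 3. Properties of the Lipschitz projection

For an interval $J\subset[0,1]$, let $\mathcal C_J$ be the set of scalar step functions on $J$ whose jumps at the interior grid points are at most $1/n$ in absolute value. Let $\Pi_J$ be the $L_2(J)$ projection onto $\mathcal C_J$. We omit the subscript when $J=[0,1]$, and we apply $\Pi$ to vector functions coordinate by coordinate.

**Lemma 1.** *Let $y$ be a step function, $v\in\mathcal C_J$, and $q(t)=\int_{\inf J}^t(v-y)$. Then $v=\Pi_Jy$ if and only if $q(\sup J)=0$ and the jump of $v$ equals $\operatorname{sign}(q(t_i))/n$ at every interior grid point with $q(t_i)\ne0$.*

**Proof:** Optimality means that $\int_J(v-y)(g-v)\ge0$ for all $g\in\mathcal C_J$. By summation by parts, this integral equals $q(\sup J)$ times the last value of $g-v$, minus the sum of $q(t_i)$ times the jump of $g-v$ at $t_i$. The last value of $g$ is arbitrary, and its jumps range independently over $[-1/n,1/n]$. □

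For $v=\Pi y$, we call $q$ the *multiplier*, and the components of $\{q\ne0\}$ the *runs*. Outside the runs, $v=y$ almost everywhere. On a run $J$, Lemma 1 shows that $v=\Pi_Jy$, and that the jumps of $v$ are all $1/n$ or all $-1/n$. In particular, $v-g$ is monotone on $J$ for every $g\in\mathcal C$.

The next two lemmas are related to the contraction properties of isotonic regression studied by Yang and Barber (2019). The first involves the characteristic of Muckenhoupt (1972),
$$A(w,J)=\sup_{I\subset J}\frac1{|I|^2}\int_Iw\int_Iw^{-1},$$
where $I$ ranges over intervals.

**Lemma 2.** *For step functions $y,\tilde y$,*
$$\int_Jw\,(\Pi_Jy-\Pi_J\tilde y)^2\le A(w,J)\int_Jw\,(y-\tilde y)^2.$$
*Moreover, $A(t^{-s},(0,\infty))\le1/(1-s^2)$ for $0\le s<1$.*

**Proof:** The function $\Pi_Jy$ is the projection of $y$ onto the affine space defined by its active constraints. Along the segment from $y$ to $\tilde y$, the map $\Pi_J$ is therefore continuous and agrees at each point with one of finitely many affine maps. So it is piecewise affine along the segment.

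The linear part of each of these maps replaces a function by its averages over the intervals of a partition of $J$. For each such interval $I$, the Cauchy–Schwarz inequality gives
$$\Big(\int_Iw\Big)\Big(\frac1{|I|}\int_Ig\Big)^2\le A(w,J)\int_Iwg^2.$$
The first claim follows by applying the triangle inequality along the segment.

For the second claim, scaling reduces the problem to $I=[x,1]$. There it follows from
$$(1-x^{1-s})(1-x^{1+s})=1+x^2-x(x^s+x^{-s})\le(1-x)^2.\qquad\square$$

**Lemma 3.** *Let $y,\zeta$ be scalar step functions, and let $D=\Pi(y+\zeta)-\Pi y$.*

*(a) If $I$ is a maximal interval on which $D$ is at least a given number, then $\int_ID\le\int_I\zeta$.*

*(b) If $|\int_I\zeta|\le C\epsilon^{3/2}|I|^{1/2}$ for all grid intervals $I$, then $\|D\|_\infty\le C'\epsilon$.*

*(c) Suppose that the jumps of $\Pi y$ inside a grid interval $P$ are all $1/n$ or all $-1/n$. For every $t\in P$, there is a grid interval $I$, containing $t$ and an end cell of $P$, such that $|D(t)|\le|I|^{-1}|\int_I\zeta|$.*

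**Proof:** Let $q$ and $\tilde q$ be the multipliers for $y$ and $y+\zeta$. If the right endpoint of $I$ is not $1$, then $D$ jumps down there. So the jump of $\Pi(y+\zeta)$ is less than $1/n$, and that of $\Pi y$ is greater than $-1/n$. Lemma 1 gives $\tilde q\le0\le q$ at this point. The same holds at $1$, where both multipliers vanish. Similarly, $\tilde q\ge0\ge q$ at the left endpoint. Since $(\tilde q-q)'=D-\zeta$, part (a) follows. Exchanging $y$ and $y+\zeta$ gives the corresponding statement for $-D$.

For (b), let $H=\|D\|_\infty$, and suppose that $D$ takes the value $H$. The jumps of $D$ are at most $2/n$. Hence the maximal interval around that point on which $D\ge H/2$ has length at least $\min(H/4,1)$. Part (a) gives $H\min(H/4,1)^{1/2}\le2C\epsilon^{3/2}$. The case of the value $-H$ is symmetric.

For (c), note that $D$ is monotone on $P$. If $D(t)\ge0$, apply (a) to the maximal interval around $t$ on which $D\ge D(t)$. Otherwise, do the same with $-D$. □

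Let $M=\mathrm{Id}-\Sigma$, so that $|M(t)|\le\rho$. The following proposition expresses (2) as a fixed point equation. It is proved in the Appendix.

**Proposition 1.** *Under (A1)–(A3), there is an event $\mathcal E$ of probability at least $1-1/n$ on which every optimal solution satisfies*
$$\hat b=\Pi(b+Me+\xi),\qquad \xi=\psi Z-(ZZ^\top-\Sigma)e,\tag{3}$$
*and, for every grid interval $I$,*
$$\Big|\int_I\psi Z\Big|+\Big|\int_I\xi\Big|\le C\epsilon^{3/2}|I|^{1/2}.\tag{4}$$
*On $\mathcal E$, the function $u=\Pi(b+Me)-b$ satisfies $\|u-e\|_\infty\le C\epsilon$. Moreover, if $M$ vanishes outside an interval $W$, then*
$$\|1_We\|_2\le C\epsilon|W|^{1/2}.\tag{5}$$

## 4. Convergence to the true coefficients: Upper bound

**Theorem 1.** *Fix $d\ge1$, $\kappa\ge1$, $B$, and $a>a_\kappa$. For all sufficiently large $n$, all $\Delta\in[0,1]$, and every model satisfying (A1)–(A3), with probability at least $1-1/n$ every optimal solution of (2) satisfies*
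$$\|\hat b-b\|_\infty\le C\epsilon_n(\Delta+\epsilon_n)^{-a}.$$

*Remarks.*

1. For $\Delta=0$, the bound is $C\epsilon_n^{1-a}$. For a fixed $\Delta>0$, it is $O(\epsilon_n)$.
2. Lemma 3(a) gives $\|u\|_\infty\le\|Me\|_\infty\le\rho\sqrt d\,\|e\|_\infty$. If $\rho\sqrt d<1$, Proposition 1 therefore gives $\|e\|_\infty\le C\epsilon_n$ even without slack. This covers $d=1$. It also shows that a matching lower bound needs many regressors when $\kappa$ is close to $1$.

**Proof:** We may assume that $a=(1-s)/(3-s)$ with $0<s<s_\kappa$. Since $\rho^2<1-s^2$, we can fix $\delta\in(0,1)$ such that
$$\rho^2A_0<1,\qquad A_0=\frac{(1+\delta)\exp(\delta)}{(1-\delta)(1-s^2)}.$$
We work on $\mathcal E$, where it suffices to bound $u$. Let $q_j$ be the multiplier for $b_j+(Me)_j$. Let $T\le1$ be the larger of $\epsilon$ and the length of the longest run in any coordinate. For a fixed $x\in[0,1]$ and $r>0$, define
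$$w_r(t)=(|t-x|+r)^{-s}\exp(-\delta|t-x|/T).$$
Then $\int w_r\le CT^{1-s}$. We claim that, uniformly in $x$ and $r$,
$$\|u\|_{w_r}\le C\epsilon T^{(1-s)/2}.\tag{6}$$
Let $\ell_j\le T$ be the distance from $x$ to the nearest zero of $q_j$. We distinguish two kinds of coordinates.

Suppose first that $\ell_j\le\delta r$, and let $z$ be a nearest zero. Each run $J$ of this coordinate lies on one side of $z$ and has length at most $T$. On $J$, the ratio of $w_r(t)$ to $(|t-z|+r)^{-s}$ varies by a factor of at most $\exp(\delta)(1+\delta)/(1-\delta)$. Hence $A(w_r,J)\le A_0$. We apply Lemma 2 on each run, using $\Pi_Jb_j=b_j$. Since $u_j=(Me)_j$ outside the runs, we obtain
$$\|u_j\|_{w_r}^2\le A_0\|(Me)_j\|_{w_r}^2.\tag{7}$$

Now consider the coordinates with $\ell_j>\delta r$, and let $R$ be the smallest of their distances $\ell_j$. For each of them, $(x-R,x+R)$ lies in a run, so $u_j$ is monotone there. Consequently,
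$$\sup_{|t-x|<R/2}u_j(t)^2\le\frac2R\int_{R/2\le|t-x|\le R}u_j^2\le CR^{s-1}\|u_j\|_{w_R}^2.$$
The integral of $w_r$ over $|t-x|<R/2$ is at most $CR^{1-s}$, and $w_r\le3w_R$ elsewhere. Since also $w_R\le\delta^{-s}w_{R/\delta}$, we get
$$\|u_j\|_{w_r}\le C\|u_j\|_{w_{R/\delta}}.\tag{8}$$

We combine (7) and (8) over all coordinates, and use $|Me|\le\rho|u|+C\epsilon$. This gives
$$(1-\rho\sqrt{A_0})\,\|u\|_{w_r}\le C\epsilon T^{(1-s)/2}+C\|u\|_{w_{R/\delta}},$$
where the last term is absent if there are no coordinates of the second kind. Replacing $r$ by $R/\delta$ strictly reduces the number of such coordinates. After at most $d$ replacements, we obtain (6).

Taking $x\in I$ and $r=|I|$ in (6), we find that every interval $I$ of length at most $T$ satisfies
$$\int_I|u|^2\le C\epsilon^2T^{1-s}|I|^s.\tag{9}$$

We next bound $T$. If $T>\epsilon$, some coordinate $j$ has a run of length $T$. By (A3), the jumps of $u_j$ on this run are all at least $\Delta/n$, or all at most $-\Delta/n$. So $|u_j|\ge\Delta T/8$ on its first or last third, and (9) gives $\Delta T\le C\epsilon$. Since $T\le1$, we have in all cases
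$$T\le C\epsilon/(\Delta+\epsilon).$$

Finally, let $H=\|u\|_\infty$. Some coordinate of $u$ has absolute value at least $H/2$ on an interval of length $\min(H/4,T)$. By (9), either $H\le C\epsilon$ or $H^{3-s}\le C\epsilon^2T^{1-s}$. In both cases,
$$H\le C\epsilon(T/\epsilon)^a\le C\epsilon(\Delta+\epsilon)^{-a}.\qquad\square$$

## 5. Examples of singular profiles

In this section, we construct self-similar solutions of the noiseless optimality conditions that are unbounded near $t=0$. In the following definition, $\Phi$ plays the role of the error, $Q$ that of the multiplier, and $S$ that of the slope of the estimate.

*Definition 1.* Let $0<p<1$ and $\alpha=(1-p)/2$. A *$(d,\rho,p)$-profile* consists of smooth functions $\Phi,Q:(0,\infty)\to[0,\infty)^d$, a function $S:(0,\infty)\to\{-1,1\}^d$ with locally finitely many discontinuities, and a number $\lambda>1$, such that:

- **(P1)** $\Phi(\lambda t)=\lambda^{-\alpha}\Phi(t)$, $Q(\lambda t)=\lambda^{1-\alpha}Q(t)$, and $S(\lambda t)=S(t)$.
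- **(P2)** $S_j\Phi_j'\ge0$, and $S_j=1$ on a neighborhood of the support of $Q_j$.
- **(P3)** $|Q'(t)-\Phi(t)|<\rho|\Phi(t)|$ and $|Q(t)/t-\Phi(t)|<\rho|\Phi(t)|$ for all $t$.
- **(P4)** $\Phi_d(1)=Q_d(1)=0$.

**Proposition 2.** *(a) If $\sqrt{1-\rho^2}<p<1$, then a $(d,\rho,p)$-profile exists for all sufficiently large $d$.*

*(b) For every $p\in(0,1)$ and all $\rho<1$ sufficiently close to $1$, a $(d,\rho,p)$-profile exists for every $d\ge2$.*

Both parts use the same construction. Take a smooth $U\ge0$ with support $[x_0,x_1]\subset(0,\infty)$, which is nondecreasing up to a point $x_*$ and nonincreasing afterwards. Take a smooth $V\ge0$ supported in $(x_0,x_*)$. For $\tau>1$ and $d$ with $\lambda=\tau^d>x_1/x_0$, put
$$\Phi_j(t)=\sum_{l\equiv j\ (\mathrm{mod}\ d)}\tau^{l\alpha}U(\tau^lt),\qquad Q_j(t)=\sum_{l\equiv j\ (\mathrm{mod}\ d)}\tau^{l(\alpha-1)}V(\tau^lt),$$
where $l$ ranges over the integers. Let $S_j(t)=-1$ if $\tau^lt\in[x_*,x_1]$ for some $l\equiv j$, and let $S_j(t)=1$ otherwise.

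Within each coordinate, the terms have disjoint supports separated by gaps. Properties (P1) and (P2) follow. To obtain (P4), choose $t_*$ in a gap of coordinate $d$, and pass to $\Phi(t_*t)$, $Q(t_*t)/t_*$, and $S(t_*t)$. This preserves (P1)–(P3). It remains to choose $U$, $V$, and $\tau$ so that (P3) holds.

### *5.1. Many regressors and a given condition number*

Let $\|g\|_*^2=\int_0^\infty g(x)^2x^{-p}dx$. Consider first $U_0=1$ and $V_0(x)=x-x^{1+p}$ on $(0,1]$, both extended by zero. Then
$$\|U_0\|_*^2=\frac1{1-p},\qquad\|V_0'-U_0\|_*^2=1+p,\qquad\|V_0/x-U_0\|_*^2=\frac1{1+p}.$$
Since $1-p^2<\rho^2$, the last two quantities are strictly less than $\rho^2\|U_0\|_*^2$.

We now smooth these functions. Let $U$ equal $1$ on $[\delta,1]$ and have support $[\delta/2,1+\delta]$, with $x_*=1$. Let $V=\chi V_0$, where $0\le\chi\le1$ is smooth, is supported in $[\delta,1-\delta]$, equals $1$ on $[2\delta,1-2\delta]$, and satisfies $|\chi'|\le2/\delta$. As $V_0(x)\le\min(x,1-x)$ on $(0,1]$, the derivative $V'$ is bounded uniformly in $\delta$. By dominated convergence, the two strict inequalities hold for $U$ and $V$ when $\delta$ is small.

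Because the supports within each coordinate are disjoint,
$$(\log\tau)\,t^{2\alpha}|\Phi(t)|^2=(\log\tau)\sum_l(\tau^lt)^{2\alpha}U(\tau^lt)^2.$$
This is a Riemann sum in the variable $\log x$. It converges to $\|U\|_*^2$ as $\tau\downarrow1$, uniformly in $t$. The corresponding expressions for $Q'-\Phi$ and $Q/t-\Phi$ converge to $\|V'-U\|_*^2$ and $\|V/x-U\|_*^2$. So (P3) holds for some fixed $\tau>1$ and every $d$ with $\tau^d>x_1/x_0$. This proves (a).

### *5.2. Two regressors and a large condition number*

Take $\tau=2$. Let $U$ equal $1$ on $[1,3.1]$ and have support $[0.9,3.2]$, with $x_*=3.1$. Then $\tau^d>x_1/x_0$ for all $d\ge2$. Choose a smooth $\chi\ge0$, supported in $[1,3]$, with $\sum_l\chi(2^lt)=1$ for all $t>0$. Put $V(x)=\delta x^p\chi(x)$. Since $U=1$ on the support of $V$,
$$\Phi(t)^\top Q(t)=\sum_l2^{-lp}V(2^lt)=\delta t^p,\qquad\Phi(t)^\top Q'(t)=\delta pt^{p-1}.$$
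On $[1,2]$, both $|Q|^2$ and $|Q'|^2$ are $O(\delta^2)$. For small $\delta$, the ratios $|Q'-\Phi|/|\Phi|$ and $|Q/t-\Phi|/|\Phi|$ are therefore less than $1$ on this interval. They are continuous, invariant under $t\mapsto2t$, and independent of $d$. So (P3) holds for all $\rho$ close enough to $1$. This proves (b). □

## 6. Convergence to the true coefficients: Lower bound

**Theorem 2.** *Suppose that one of the following holds:*

*(a) $\kappa>1$, $0<a<a_\kappa$, and $d$ is sufficiently large in terms of $\kappa$ and $a$;*

*(b) $d\ge2$, $0<a<1/3$, and $\kappa$ is sufficiently large in terms of $a$.*

*Fix $\nu\in(0,1/3]$, and let $0\le\Delta\le n^{-\nu}$. For all sufficiently large $n$, there are matrices $\Sigma_1,\dots,\Sigma_n$ satisfying (A2), and a function $b$ with Lipschitz constant exactly $1-\Delta$, with the following property. Suppose that the regressors have these second moment matrices, and that (A1) and $E[\psi_i^2\mid Z_i]\ge B^{-2}$ hold for a fixed $B$. Then, with probability tending to one, every optimal solution of (2) satisfies*
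$$\max_j|\hat b_j(t_n)-b_j(t_n)|\ge n^{-1/3+a\nu}.$$

*Remarks.*

1. For example, one may take $Z_i=\Sigma_i^{1/2}\varepsilon_i$ with $\varepsilon_i$ uniform on $\{-1,1\}^d$. The noise may be i.i.d. Gaussian, or i.i.d. random signs, independent of the regressors.
2. Taking $\Delta=0$ and $\nu=1/3$ gives the exponents $\gamma_\kappa$ and $2/9$ stated in the Introduction. Taking $\Delta=n^{-\nu}$ matches the exponent of the slack in Theorem 1.
3. On the same data, the algorithm with $K=2$ has uniform error $O(\epsilon_n)$, by Theorem 1. In these examples, using the true Lipschitz constant is polynomially worse than doubling it.

**Proof:** By reversing the order of the observations, it suffices to produce the error at $t_1$. We construct a model together with a deterministic function $v$ that is far from $b$ at $t_1$. We then show that $\hat b$ is close to $v$ there.

*Step 1. Parameters.* By Proposition 2, we can choose $0\le s<p<1$ and a $(d,\rho,p)$-profile such that
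$$s^2+\rho^2<1,\qquad a<\frac{1-p}{3-p}-8(p-s).\tag{10}$$
In case (a), take $s<s_\kappa<p$, both close to $s_\kappa$. In case (b), take $s=0$ and $p$ small.

Put $\theta=6(p-s)$, which is less than $1/4$ by (10), and $N=n^\nu$. Define
$$m=\lceil n^{2/3}N^{-\theta}\rceil,\qquad k=\lceil N^{2\theta/5}\rceil,\qquad L=\frac{4mk}n\Big\lceil\frac{N^{1-\theta}}k\Big\rceil,\qquad\eta=\frac{c_0m}n,$$
where the small constant $c_0$ is fixed in Step 3. Then $\eta\asymp n^{-1/3}N^{-\theta}$ and $L\asymp\eta N^{1-\theta}\to0$.

Let $C_0=\sup_tt^{1+\alpha}|\Phi'(t)|$, which is finite and positive. Let $h$ be the smallest number of the form $L\lambda^{-l}$, with $l$ an integer, such that $C_0(\eta/L)(L/h)^{1+\alpha}\le1$. Then
$$h\asymp\eta(L/h)^\alpha,\qquad h^3\asymp\eta^2L(h/L)^p,\qquad h\asymp\eta(L/\eta)^{(1-p)/(3-p)}.\tag{11}$$
In particular, $\eta=o(h)$ and $h=o(L)$. Since $4\theta/3=8(p-s)$, relations (10) and (11) give
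$$h/n^{-1/3+a\nu}\to\infty.\tag{12}$$

*Step 2. The function $v$.* Define continuous functions $\phi,q:[0,1]\to[0,\infty)^d$ as follows. On $[h,L]$, put
$$\phi(t)=\eta\Phi(t/L),\qquad q(t)=\eta LQ(t/L).$$
Let both be affine on each of $[0,h]$, $[L,2L]$, $[2L,3L]$, $[3L,4L]$, and $[4L,1]$, with
$$\begin{aligned}&\phi(0)=\phi(h),&&\phi(2L)=\phi(3L)=\phi(L),&&\phi(4L)=\phi(1)=0,\\&q(0)=0,&&q(2L)=q(L)+L\phi(L),&&q(3L)=q(4L)=q(1)=0.\end{aligned}$$
Let $v$ be the continuous function that vanishes on $[3L,1]$ and has derivative
$$v'(t)=\begin{cases}(1,\dots,1),&0<t<h,\\S(t/L),&h<t<L,\\(1,\dots,1,0),&L<t<3L.\end{cases}$$
By (P4), the last coordinates of $\phi$, $q$, and $v$ vanish on $[L,1]$. The choice of $h$ and (P2) give $0\le v_j'\phi_j'\le1$ on $(h,L)$. Also, $|\phi'|=O(\eta/L)$ on $(3L,4L)$. Hence each coordinate of $v-\phi$ is Lipschitz continuous with constant $1$, and $|v-\phi|\le CL$.

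Let $f$ be the step function formed by the cell averages of $q'$. We claim that the step function of values $v(t_i)$ satisfies
$$v=\Pi(v-f).\tag{13}$$
By (P1) and (P2), there is a $c>0$ such that $S_j=1$ on $[t,(1+c)t]$ whenever $Q_j(t)>0$. Since $nh\to\infty$, it follows that $v_j'=1$ on $(t_i,t_{i+1})$ whenever $q_j(t_i)>0$. Moreover, $\int_0^{t_i}f=q(t_i)$, $q\ge0$, and $q(1)=0$. Lemma 1 now gives (13).

By (P1), (P3), and compactness, there is a $\rho_0<\rho$ such that $|q'-\phi|\le\rho_0|\phi|$ almost everywhere on $(0,L)$. On this interval we also have $|\phi'|\le C|\phi|/h$. Averaging over a cell, we get
$$|f(t_i)-\phi(t_i)|\le\rho|\phi(t_i)|,\qquad t_i\le L.\tag{14}$$

*Step 3. The model.* Divide $(2L,4L]$ into *blocks* of $4m$ cells, and note that $3L$ is an endpoint of a block. On the $l$th block, let $\omega(t)$ be $(-1)^l/2$ times the distance from $t$ to the nearer endpoint. Outside the blocks, let $\omega=0$. With $\iota=(0,\dots,0,1)^\top$, define
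$$b=(1-\Delta)(v-\phi)+\omega\iota.$$
Its Lipschitz constant is exactly $1-\Delta$. From now on, $v$, $\phi$, and $\omega$ are identified with the step functions of their values at the sample times.

We specify $\Sigma=\mathrm{Id}-M$ through a symmetric $M$ with $|M|\le\rho$. On each cell of $(0,L]$, choose $M$ so that
$$M\phi=\phi-f.\tag{15}$$
By (14), a scalar multiple of a reflection, or of the identity, will do. On $(L,2L]$ and $(4L,1]$, put $M=0$.

To define $M$ on the blocks, let $g=\phi-f$ on $(L,1]$. This function vanishes outside the blocks, its last coordinate is zero, and $|g|\le C\eta$ with $C$ independent of $c_0$. On the $l$th block, let $\bar g$ be the average of $g$. Let $\sigma=(-1)^l$ on the two middle quarters of the block, and $\sigma=-(-1)^l$ on the two outer quarters.

On each block, $\sigma$ is orthogonal to every arithmetic progression, and the average of $\sigma\omega$ is $\mu=m/(4n)$. We set
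$$M=-\frac\sigma\mu\big(\bar g\,\iota^\top+\iota\,\bar g^\top\big).$$
Then $|M|=|\bar g|/\mu\le\rho$ if $c_0$ is small. Since $v-\phi$ is affine on each block, the block average of $Mb$ is $-\bar g$. Therefore, on each block $J$,
$$\int_J(Me-g)=\int_JM\hat b.\tag{16}$$

Call a block *bent* if the values of some coordinate of $\hat b$ on it do not form an arithmetic progression. The right side of (16) vanishes unless $J$ is bent. It is always at most $C\eta|J|$ in norm, because $\sigma$ has mean zero and $\hat b$ oscillates by at most $C\eta$ on $J$.

The blocks are shorter than the scale $n^{-1/3}$ that the estimator can resolve. The following lemma, proved in the Appendix, uses this to show that few of them are bent.

**Lemma 4.** *With probability tending to one, $\mathcal E$ occurs and, for every optimal solution, the fraction of bent blocks is at most $N^{-\theta/10}\log n$.*

*Step 4. Comparison of the two equations.* We work on the event of Lemma 4, and put $D=\hat b-v$. By (15) and the definition of $b$,
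$$b+Me-(v-f)=\begin{cases}MD-\Delta\Sigma(v-\phi)&\text{on }(0,L],\\Me-g+\omega\iota-\Delta(v-\phi)&\text{on }(L,1].\end{cases}$$
Thus (3) becomes
$$\hat b=\Pi\big(v-f+1_{(0,L]}MD+\zeta\big),\qquad\zeta=\xi+\zeta^{(1)}+\zeta^{(2)},\tag{17}$$
where
$$|\zeta^{(1)}|\le C\Delta L\le C\eta N^{-\theta},\qquad\zeta^{(2)}=1_{(2L,4L]}(Me-g+\omega\iota).$$

Let $\Gamma=\eta N^{-\theta/10}\log n$, and let $I$ be a grid interval. We estimate $\int_I\zeta^{(2)}$. By (16) and Lemma 4, the integral of $Me-g$ over the complete blocks in $I$ is at most $CL\Gamma$ in norm. There are at most two incomplete blocks. By (5) with $W=(0,4L]$ and the Cauchy–Schwarz inequality, they contribute at most $C\epsilon(\eta L)^{1/2}+C\eta^2$. Finally, $|\int_I\omega|\le C\eta^2$, since the signs alternate. We have $\eta/L\le CN^{-3/4}$ and
$$\frac{\epsilon(\eta L)^{1/2}}{\eta L}\le CN^{-(1-3\theta)/2}\log n\le CN^{-1/8}\log n.$$
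It follows that $|\int_I\zeta^{(2)}|\le CL\Gamma$.

An interval that meets both $(0,L]$ and $(2L,4L]$ has length at least $L$. Together with (4), this shows that every grid interval $I$ meeting $(0,L]$ satisfies
$$\frac1{|I|}\Big|\int_I\zeta\Big|\le C\Big(\frac{\log n}{n|I|}\Big)^{1/2}+C\Gamma.\tag{18}$$

*Step 5. Stability.* Let $\tilde D=\Pi(v-f+\zeta)-v$. For each $j$, the interval $(0,L]$ splits into $O(\log n)$ grid intervals, inside each of which the jumps of $v_j$ are all $1/n$ or all $-1/n$. Consider the $i$th cell from the nearer end of such an interval. By (13), (18), and Lemma 3(c), on this cell
$$|\tilde D_j|\le C\sqrt{(\log n)/i}+C\Gamma.$$
With $w(t)=(t+h)^{-s}$, summation gives
$$\|1_{(0,L]}\tilde D\|_w^2\le Ch^{-s}\frac{\log^3n}n+C\Gamma^2L^{1-s}.$$
On the other hand, (17) and Lemma 2 give
$$\|D-\tilde D\|_w\le\frac\rho{\sqrt{1-s^2}}\,\|1_{(0,L]}D\|_w.$$
The factor is less than $1$ by (10). Hence $\|1_{(0,L]}D\|_w\le C\|1_{(0,L]}\tilde D\|_w$, and
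$$\int_0^h|D|^2\le C\frac{\log^3n}n+C\Gamma^2L(h/L)^s.$$

The first term is $o(h^3)$ by (12). By (11) and $L/h\le CN$, the ratio of the second term to $h^3$ is at most
$$C(\Gamma/\eta)^2(L/h)^{p-s}\le CN^{-\theta/5+\theta/6}\log^2n\to0.$$
So $\int_0^h|D|^2=o(h^3)$. Since the coordinates of $D$ have jumps of at most $2/n$, this forces $|D(t_1)|=o(h)$. Finally,
$$e(t_1)=D(t_1)+\phi(h)+O(\Delta L).$$
Here $|\phi(h)|=\eta(L/h)^\alpha|\Phi(1)|\asymp h$ and $\Delta L=o(h)$. Thus $|e(t_1)|\ge ch$, and (12) completes the proof. □

## 7. Conclusions

Under (A1)–(A3), we have determined the worst-case uniform convergence exponent of Lipschitz least squares, over all fixed numbers of regressors, as a function of the condition number and the slack. With two or more regressors and no slack, the exponent $2/9$ obtained by passing from the $L_2$ norm to the uniform norm cannot be improved uniformly over condition numbers. A fixed amount of slack removes the loss.

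Two questions remain open. The first is the exact exponent for each given pair $(d,\kappa)$. The second concerns stationary regressors: our examples depend on $n$ and use rapidly varying second moment matrices, and we do not know whether a polynomial loss can occur when $\Sigma_i$ is constant.

## Appendix

**Proof of Proposition 1:** The entries of $\psi_iZ_i$ and of $Z_iZ_i^\top-\Sigma_i$ are centered, uniformly sub-Gaussian, and independent over $i$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ all grid intervals satisfy
$$\Big|\int_I\psi Z\Big|+\Big|\int_I(ZZ^\top-\Sigma)\Big|\le C\epsilon^{3/2}|I|^{1/2}.\tag{A.1}$$
Let $\mathcal E$ be this event.

The optimality condition for (2) is
$$\int(ZZ^\top e-\psi Z)^\top(g-\hat b)\ge0\qquad\text{for all }g\in\mathcal C^d.$$
Equivalently, $\hat b=\Pi(\hat b-ZZ^\top e+\psi Z)$, which is (3).

Taking $g-\hat b$ constant gives $\int ZZ^\top e=\int\psi Z$. The total variation of $e$ is at most $2\sqrt d$. By (A.1), the smallest eigenvalue of $\int ZZ^\top$ is at least $(1-\rho)/2$. It follows that $|e(t_1)|\le C$, and hence $\|e\|_\infty\le C$. Summation by parts now bounds $|\int_I(ZZ^\top-\Sigma)e|$ by a constant times the maximum of $|\int_{I'}(ZZ^\top-\Sigma)|$ over grid intervals $I'\subset I$. This proves (4).

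Lemma 3(b) then gives $\|u-e\|_\infty\le C\epsilon$. Finally, $\Pi$ is nonexpansive in $L_2$ and $\Pi b=b$, so
$$\|1_We\|_2\le\|u\|_2+C\epsilon|W|^{1/2}\le\rho\|1_We\|_2+C\epsilon|W|^{1/2}.$$
This proves (5). □

**Proof of Lemma 4:** Divide the blocks into *groups* of $k$ consecutive blocks. There are $nL/(2mk)$ groups. Put $\beta=\sqrt{m\log n}/n$, and call a group $G$ *good* if $\int_G|e|\le\beta$. On $\mathcal E$, inequality (5) gives $\int_0^{4L}|e|\le C\epsilon L$. Hence the fraction of groups that are not good is at most
$$C\frac{\epsilon mk}{n\beta}\le Ck\,n^{-1/3}\sqrt m\le CN^{-\theta/10}.\tag{A.2}$$

Fix a coordinate $j$, and let $R(t)=\int_0^t(\psi Z)_j$. The multiplier for this coordinate in (3) is
$$\hat q(t)=\int_0^t(ZZ^\top e)_j-R(t).$$
If a block is bent in coordinate $j$, then Lemma 1 shows that $\hat q$ has a zero in it. Any two zeros $z,z'$ in a good group satisfy $|R(z)-R(z')|\le B^2\beta$. By (4), $R$ oscillates by at most $C\beta$ on each block. So on $\mathcal E$, the left endpoints $x,x'$ of any two blocks of a good group that are bent in coordinate $j$ satisfy
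$$|R(x)-R(x')|\le C_1\beta\tag{A.3}$$
for a fixed constant $C_1$.

For any group $G$, let $X_{G,j}$ be the number of ordered pairs of its blocks, including equal pairs, that satisfy (A.3). This random variable does not depend on the choice of optimal solution. On $\mathcal E$, a good group has at most $\sqrt{X_{G,j}}$ blocks that are bent in coordinate $j$.

If two blocks are $l\ge1$ positions apart, then $n(R(x')-R(x))$ is, up to sign, a sum of $4ml$ independent centered variables. Their variances are at least $(1-\rho)/B^2$, and their third absolute moments are bounded. By the Berry–Esseen theorem, (A.3) has probability at most $C\sqrt{(\log n)/l}$. Therefore $E[X_{G,j}]\le Ck^{3/2}\sqrt{\log n}$, and
$$E\big[\sqrt{X_{G,j}}\,\big]/k\le Ck^{-1/4}(\log n)^{1/4}\le CN^{-\theta/10}(\log n)^{1/4}.$$
By Markov's inequality, the average over the groups of $\sum_j\sqrt{X_{G,j}}/k$ is at most $\frac12N^{-\theta/10}\log n$ with probability tending to one. Together with (A.2), this proves the lemma. □
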